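# To drift or not to drift: Does the Cauchy class solve a stochastic differential equation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bennedsen, Christensen, and Christensen (2026) compare two Gaussian models of log-volatility. The fractional Ornstein-Uhlenbeck process is defined by a stochastic differential equation, while no such equation is known for the Cauchy class. We determine when the Cauchy class is a fractional Brownian motion plus an adapted drift. With Hurst exponent $H>1/3$, it is, and the drift is a Gaussian functional of the past. With $H\le 1/4$, it is not, in any filtration. In between, an equation exists, but not in the filtration of the process. One hidden integer suffices, and the best attainable tail index of the drift is exactly $(4H-1)/(1-2H)$. The trichotomy extends to a broad class of stationary Gaussian processes. Our construction also gives a converse of Girsanov's theorem: for $H<1/2$, a law is absolutely continuous with respect to fractional Brownian motion if and only if it arises by adding an adapted drift with square-integrable paths.

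**JEL Classification**: C22; C58.

**Keywords**: Cauchy class; enlargement of filtration; fractional Brownian motion; long memory; roughness; stochastic volatility.

## 1 Introduction

Rough volatility models are usually written as a drift plus a fractional Brownian motion (fBm). The leading example is the fractional Ornstein-Uhlenbeck (fOU) process, in which a single exponent governs both roughness and memory. Bennedsen, Christensen, and Christensen (2026), henceforth BCC, contrast it with the Cauchy class of Gneiting and Schlather (2004), which has one parameter for each. They note that the latter is specified only by its autocorrelation function (ACF), and that they know of no stochastic differential equation (SDE) for it.

This raises the question of what separates the two models. Is a Cauchy process an fOU process with a more elaborate drift, which looks further into the past? Or can no drift produce it?

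For a standard Brownian driver, such questions are settled. A semimartingale remains one in its own filtration, and a Gaussian semimartingale has a Gaussian drift (Stricker, 1977, 1983). Hence, it suffices to inspect a moving average kernel (Knight, 1992). Cheridito (2001) shows that a Brownian motion plus an independent fBm of index above one half is a semimartingale exactly when that index exceeds $3/4$, and Chigansky and Kleptsyna (2025) study the smoothness of its drift.

For a rough driver, the available theory concerns equivalence of laws. Van Zanten (2007) treats sums of fBms, and Bevilacqua and Faouzi (2019) show that a Cauchy process is locally equivalent to a Matérn process when $H>1/4$. Equivalence supplies a Cameron-Martin shift. For $H<1/2$, however, such a shift can have infinite variation, so it does not supply a drift. In the other direction, adding a drift to a rough fBm preserves absolute continuity under mild conditions (Nualart and Ouknine, 2002; Han and Schied, 2023). Generalized Langevin equations (Okabe, 1986; Itkin, 2026) address a different problem, since their friction term need not be an ordinary function of time.

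We make three contributions, which to our knowledge are new. First, we prove the converse of the fractional Girsanov theorem. It rests on a construction that replaces an irregular shift with a regular one by adding one integer to the filtration. Second, we decide when a stationary Gaussian process with a two-term spectral expansion solves an fBm-driven SDE. There is an intermediate regime in which both of Stricker's theorems fail, and in it we find the exact tail index of the drift. Third, we apply this to the Cauchy class, and we give an equation with several fBms that holds where a single one is not enough.

Section 2 develops the theory, and Section 3 applies it to volatility models. Section 4 revisits the estimates in BCC, and Section 5 concludes. The proofs are in the appendix.

## 2 Theoretical framework

### 2.1 Stationary Gaussian processes

Let $Y=(Y_t)_{t\in\mathbb R}$ be a continuous, centered, stationary Gaussian process with $\operatorname{cov}(Y_t,Y_0)=\int e^{i\omega t}f(\omega)\,d\omega$. Its augmented filtration $\mathbb F^Y$ is given by $\mathcal F_t^Y=\sigma(Y_v:v\le t)$.

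**Assumption 2.1.** *The function $\log f$ is locally square-integrable, and*
$$
f(\omega)=\frac{\sigma^2}{2\pi}|\omega|^{-1-2H}\big(1+c|\omega|^{-\lambda}+o(|\omega|^{-\lambda})\big),\qquad |\omega|\to\infty, \tag{2.1}
$$
*for some $H\in(0,1)$, $\sigma>0$, $\lambda>0$, and $c\in\mathbb R$.*

The roughness index of BCC is $\alpha=H-1/2$. The exponent $\lambda$ measures how fast $Y$ approaches an fBm at short time scales. We work on $[0,1]$. The assumption is preserved by rescaling time, so the results hold on any bounded interval.

### 2.2 Fractional diffusions

Put $\varphi(t)=t^\alpha/\Gamma(1+\alpha)$ for $t>0$, and $\varphi(t)=0$ otherwise. Given a filtration $\mathbb G$, we call $B=B^H$ a $\mathbb G$-fBm if it is obtained from a $\mathbb G$-Brownian motion $W$ by one of the two standard causal transforms. In the Mandelbrot-Van Ness form,
$$
B_t=\int_{-\infty}^t[\varphi(t-v)-\varphi(-v)]\,dW_v, \tag{2.2}
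$$
where $W$ is two-sided and its past is $\mathcal G_0$-measurable. In the Molchan-Golosov form,
$$
B_t=\int_0^tK(t,v)\,dW_v,\qquad K(t,v)=\varphi(t-v)+\int_v^t\varphi'(w-v)\big[(w/v)^\alpha-1\big]dw. \tag{2.3}
$$
The two forms have the same law, with spectral density $|\omega|^{-1-2H}/(2\pi)$. In both, $B_t-\int_0^t\varphi(t-v)\,dW_v$ is adapted and absolutely continuous. Indeed, its derivative is a Wiener integral with standard deviation proportional to $t^{H-1}$.

**Definition 1.** *$Y$ is a fractional diffusion if it can be realized, on some filtered probability space, as*
$$
Y_t=Y_0+\int_0^tb_v\,dv+\sigma B_t,\qquad t\in[0,1], \tag{2.4}
$$
*where $Y_0$ is $\mathcal G_0$-measurable, $B$ is a $\mathbb G$-fBm, and $b$ is progressively measurable with $\int_0^1|b_t|\,dt<\infty$ almost surely. The representation is observable if $\mathbb G=\mathbb F^Y$.*

The drift may be nonlinear, path-dependent, and driven by additional randomness. For $H<1/2$, the realized quadratic variation forces $H$ and $\sigma$ in (2.4) to be those in (2.1).

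### 2.3 Representation theory

Our first result does not require Gaussianity of the target law.

**Theorem 2.1.** *Let $H<1/2$, and let $Q$ be a probability measure on $C[0,1]$. The following are equivalent:*

1. *$Q$ is absolutely continuous with respect to the law of $B^H$.*
2. *$Q$ is the law of $B_t+\int_0^tb_v\,dv$, where $B$ is a $\mathbb G$-fBm of the form (2.3) and $b$ is progressively measurable with $\int_0^1b_t^2\,dt<\infty$ almost surely.*

*Moreover, $\mathbb G$ can be taken to be the filtration of the process, enlarged at time zero by one integer-valued random variable.*

For $H=1/2$, the equivalence is classical and needs no enlargement (Kailath and Zakai, 1971). For $H<1/2$, the implication from 2 to 1 is the known Girsanov theorem, and the new part is the reverse one. The next theorem shows that the enlargement can be unavoidable, and what it costs.

**Theorem 2.2.** *Suppose Assumption 2.1 holds with $H<1/2$ and $c\ne0$, and set*
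$$
q^*=\frac{2\lambda-1}{1-2H}.
$$

1. *If $\lambda>1-H$, so that $q^*>1$, then $Y$ has an observable representation in which $b$ is a stationary Gaussian process, linear in the past of $Y$.*

2. *If $1/2<\lambda\le1-H$, so that $0<q^*\le1$, then $Y$ is a fractional diffusion, but it has no observable representation. For each $q\in(0,q^*)$, there is an integer-valued $J$, independent of $\mathcal F_0^Y$, and a representation in the filtration $\mathcal F_t^Y\vee\sigma(J)$ with*
$$
\mathbb E\Big(\int_0^1b_t^2\,dt\Big)^{q/2}<\infty .
$$
*Conversely, whenever (2.4) holds for an fBm $B$, with or without adaptedness,*
$$
\mathbb E\Big(\int_0^1|b_t|\,dt\Big)^{q}=\infty\qquad\text{for all }q>q^*.
$$

3. *If $\lambda\le1/2$, so that $q^*\le0$, then $Y$ is not a fractional diffusion. Under every joint law of $Y$ and an fBm $B^H$, the process $Y-\sigma B^H$ has infinite variation on $[0,1]$ almost surely.*

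*The conclusion of part 1 also holds when $H\ge1/2$ and $\lambda>1/2$, for any $c$.*

At $H=1/2$, the two thresholds coincide, which is why the second regime is absent from semimartingale theory. In that regime, $Y$ is Gaussian, yet no admissible drift is. Its law is a countable mixture of laws of fractional diffusions, and the drift is lost once the mixing variable is integrated out.

The formula for $q^*$ has a simple intuition. Frequencies near $n$ separate $Y$ from an fBm by a statistical distance of order $n^{1/2-\lambda}$. A drift that moves these frequencies by a distance of order one has size $n^{1/2-H}$. When applying a small correction on every path is too expensive, one can apply a full correction with probability about $n^{1/2-\lambda}$. This contributes $n^{1/2-\lambda+q(1/2-H)}$ to the $q$th moment, and the exponent changes sign at $q^*$. The variable $J$ selects the frequency to be corrected.

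**Remark 1.** Stochastic volatility of volatility does not help. Suppose $H<1/2$ and replace $\sigma B_t$ in (2.4) by $\int_0^t\varphi(t-v)\xi_v\,dW_v$, with $\xi$ bounded and progressively measurable. By Hu, Nualart, and Song (2009, Theorem 2.6), the $1/H$-variation of this term is a constant times $\int_0^t|\xi_v|^{1/H}dv$. The $1/H$-variation of $Y$ equals that of $\sigma B^H$, because a common spectral measure couples the two so that their increments over a span $\delta$ differ by $o(\delta^H)$ in $L^2$. Hence $|\xi|=\sigma$ almost everywhere, $\sigma^{-1}\int\xi\,dW$ is a Brownian motion, and we are back in Definition 1.

**Remark 2.** The threshold $\lambda=1/2$ is the familiar boundary for equivalence of Gaussian measures. Part 3 is proved with quadratic variations that detect the second term in (2.1), in the spirit of Anderes (2010). The main new content of Theorem 2.2 is part 2.

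## 3 Implications for stochastic volatility

### 3.1 The fOU process and its superpositions

The fOU process has $f(\omega)\propto|\omega|^{1-2H}/(\kappa^2+\omega^2)$, so $\lambda=2$. The construction in part 1 returns $b_t=-\kappa Y_t$.

BCC also suggest adding two independent fOU processes. Let their exponents satisfy $H_1<H_2$ and $H_1<1/2$. Then $\lambda=2(H_2-H_1)$ and $c>0$. The sum is therefore a fractional diffusion if and only if $H_2>H_1+1/4$. It has an observable representation if and only if $H_2>(1+H_1)/2$. As $H_1\uparrow1/2$, both bounds tend to Cheridito's $3/4$.

### 3.2 The Cauchy class

The Cauchy class has autocovariance $\nu^2(1+|t|^{2H})^{-\beta/(2H)}$, with $H\in(0,1)$ and $\beta>0$. It has long memory when $\beta\le1$.

**Theorem 3.1.** *Let $Y$ belong to the Cauchy class, and put $\zeta=\beta/(2H)$. Then Assumption 2.1 holds with $\lambda=2H$,*
$$
\sigma^2=2\nu^2\zeta\,\Gamma(1+2H)\sin(\pi H),\qquad c=-(1+\zeta)\cos(\pi H)\frac{\Gamma(1+4H)}{\Gamma(1+2H)}. \tag{3.1}
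$$
*Consequently, for every $\beta>0$:*

1. *If $H>1/3$, that is $\alpha>-1/6$, then $Y$ has an observable representation with a stationary Gaussian drift.*
2. *If $1/4<H\le1/3$, then $Y$ is a fractional diffusion with no observable representation. The supremum of the orders of the finite moments of $\int_0^1|b_t|\,dt$, over all representations, is $(4H-1)/(1-2H)$.*
3. *If $H\le1/4$, that is $\alpha\le-1/4$, then $Y$ is not a fractional diffusion.*

*Furthermore, suppose $H<1/3$ and $1/H$ is not an odd integer. Let $N$ be the largest integer with $(2N+1)H<1$. Then*
$$
dY_t=b_t\,dt+\sigma\,dB_t^H+\sum_{k=1}^N\sigma_k\,dB_t^{(2k+1)H},\qquad \sigma_1=-\sigma(1+\zeta)\frac{\Gamma(1+4H)}{2\Gamma(1+2H)}. \tag{3.2}
$$
*Here the $\sigma_k$ are constants, $b$ is stationary, Gaussian, and $\mathbb F^Y$-adapted, and all the fBms are transforms (2.2) of the innovation Brownian motion of $Y$.*

Equation (3.2) displays the obstruction. The Cauchy ACF ties a second noise of index $3H$ to the first. That noise is too rough to be a drift when $H<1/3$. A hidden drift can still reproduce its effect on the law, until $H$ reaches $1/4$.

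## 4 Empirical implications

Table 1 converts the Cauchy estimates in Table 5 of BCC to Hurst exponents.

**Table 1: Estimates of $H=\alpha+1/2$ in the Cauchy class.**

| | BTC | ETH | SOL | XRP | BNB |
|---|---|---|---|---|---|
| Log-realized variance | 0.207 | 0.200 | 0.244 | 0.234 | 0.221 |
| Log-trading volume | 0.136 | 0.129 | 0.171 | 0.177 | 0.142 |

All ten point estimates are below $1/4$, although the realized variance of SOL is close to the boundary. Thus, none of the fitted Cauchy models can be obtained from an fOU process by changing its drift, however elaborately. The fitted models differ on every time interval, and not only in the tails of their ACFs.

For the realized variance of BTC, where $\hat\beta=0.236$, equation (3.2) becomes
$$
dY_t=b_t\,dt+\sigma\big(dB_t^{0.207}-0.83\,dB_t^{0.621}\big).
$$
These statements concern the fitted models. They inherit the caveat in BCC that measurement error in realized variance can exaggerate roughness.

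## 5 Conclusion

The Cauchy class solves an SDE driven by a single fBm if and only if $\alpha>-1/4$. It does so with an observable drift if and only if $\alpha>-1/6$. The gap reflects a general feature of rough noise: absolute continuity always yields a drift, but the drift may require hidden information and may have no mean.

We have not determined whether the moment of order exactly $q^*$ can be finite. It would also be useful to know whether the construction can be turned into a simulation method.

## Appendix A: Mathematical proofs

Throughout, $s=1/2-H=-\alpha$, $\|\cdot\|_m$ is the $L^m(\mathbb P)$ norm, and $C$ is a generic constant. We write $I^s$ for the Riemann-Liouville integral on $[0,1]$, so that $\int_0^t\varphi(t-v)x_v\,dv=I^{1-s}x(t)$.

For $s\in(0,1/2)$ and a function $x$ on $[0,1]$, define
$$
|x|_s^2=\int_0^1x_t^2\,dt+\int_0^1\!\!\int_0^1\frac{(x_t-x_v)^2}{|t-v|^{1+2s}}\,dt\,dv,\qquad |x|_*=\sup_t|x_t|+|x|_s .
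$$
We use three facts.

**(F1)** If $|x|_s<\infty$, then $x=I^sy$ for some $y$ with $\|y\|_{L^2(0,1)}\le C|x|_s$ (Gorenflo, Luchko, and Yamamoto, 2015, Theorem 2.1). Hence $I^{1-s}x(t)=\int_0^ty_v\,dv$. If $x$ is progressively measurable, $y$ can be chosen so too, as the left derivative of an adapted process.

**(F2)** We have $|xy|_*\le|x|_*|y|_*$. Indicators of intervals have uniformly bounded norm, since $2s<1$.

**(F3)** A continuous martingale $M$ satisfies $\mathbb E|M|_s^2\le C\,\mathbb EM_1^2$. This follows from $\int_0^{1-v}\mathbb E(M_{t+v}-M_t)^2dt\le v\,\mathbb EM_1^2$.

The first lemma is the main construction. Its use of Girsanov's theorem under an initial enlargement is standard (Jacod, 1985), and building a mixture from increasing lower bounds is a familiar device in exact simulation (Devroye, 1986). The point is to approximate the law by regular laws whose densities are *uniformly* close to one.

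**Lemma A.1.** *Let $W$ be an $\mathbb F$-Brownian motion on $[0,1]$. Let $h,h^1,h^2,\dots$ be progressively measurable, with $\int_0^1h_t^2\,dt<\infty$ and $|h^k|_*<\infty$ almost surely. Fix $\varrho\in(0,1)$, and put $\delta_k=\varrho^k$, $\varepsilon_k=(1-\varrho)^2\delta_k/4$,*
$$
\ell_t^k=\int_0^t(h^k-h)\,dW-\frac12\int_0^t(h^k-h)^2dv,\qquad p_k=\mathbb P\Big(\sup_t|\ell_t^k|\ge\varepsilon_k/2\Big).
$$
*Suppose $p_k\to0$. After adjoining an independent uniform variable, there exist a positive integer-valued $J$ and $\mathbb F$-progressively measurable processes $\tilde h^j$, with $|\tilde h^j|_*<\infty$ almost surely, such that:*

*(a) $W_t'=W_t+\int_0^t(h-\tilde h^J)\,dv$ is a Brownian motion in the filtration $\mathcal F_t\vee\sigma(J)$.*

*(b) $J$ is independent of $\mathcal F_0$, and $\mathbb P(J=j\mid\mathcal F_1)\le C\delta_j$.*

*(c) With $h^0=0$, $p_0=0$, $e^k=h^k-h^{k-1}$, and $a_k=\big\||e^k|_*\big\|_4$,*
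$$
\mathbb E|\tilde h^j|_*\le C\sum_{k\le j}a_k+C\delta_j^{-1}\Big(a_j+\sum_{k\ge j}a_k\,p_{k-1}^{1/4}\Big).
$$

*Proof.* For each $j\ge1$, set $\tau_{j,j}=0$ and, for $k\ge j$,
$$
\tau_{j,k+1}=\inf\{t\ge\tau_{j,k}:|\ell_t^k-\ell_{\tau_{j,k}}^k|\ge\varepsilon_k\}\wedge1 .
$$
Then $\mathbb P(\tau_{j,k+1}<1)\le p_k$. These events decrease in $k$, so almost surely $\tau_{j,k}=1$ for large $k$. Define
$$
\bar h^j=h^j+\sum_{k>j}e^k\,\mathbf 1_{(\tau_{j,k},1]}. \tag{A.1}
$$
The sum is finite, and $\bar h^j=h^k$ on $(\tau_{j,k},\tau_{j,k+1}]$.

Let $\Lambda^j$ be the stochastic exponential of $\int(\bar h^j-h)\,dW$. Its logarithm is the sum of the increments of $\ell^k$ over these intervals. Therefore,
$$
\sup_t|\log\Lambda_t^j|\le\sum_{k\ge j}\varepsilon_k=(1-\varrho)\delta_j/4 .
$$
Put $F^0=0$ and $F^j=e^{-\delta_j}\Lambda^j$. These are martingales with $e^{-5\delta_j/4}\le F^j<1$ for $j\ge1$. For $j\ge2$,
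$$
\tfrac12(1-\varrho)\delta_{j-1}\le\log(F^j/F^{j-1})\le\tfrac32(1-\varrho)\delta_{j-1}.
$$
Hence the martingales $\pi^j=F^j-F^{j-1}$ satisfy
$$
C^{-1}\delta_j\le\pi_t^j\le C\delta_j,\qquad\sum_j\pi_t^j=1, \tag{A.2}
$$
where $C$ depends only on $\varrho$.

Let $U$ be the uniform variable, and set $J=\min\{j:U\le F_1^j\}$. Then $\mathbb P(J=j\mid\mathcal F_t)=\pi_t^j$. Since $\pi_0^j$ is deterministic, (b) follows.

Next, $d\pi^j=\pi^j(\tilde h^j-h)\,dW$, where $\tilde h^1=\bar h^1$ and, for $j\ge2$,
$$
\tilde h^j=\bar h^j+\theta^j\,\frac{\bar h^j-\bar h^{j-1}}{\delta_j},\qquad\theta^j=\frac{F^{j-1}}{\pi^j/\delta_j}. \tag{A.3}
$$
The density process of $\mathbb P(\cdot\mid J=j)$ on $\mathbb F$ is $\pi^j/\pi_0^j$. By Girsanov's theorem, $W-\int(\tilde h^j-h)\,dv$ is an $\mathbb F$-Brownian motion under this measure. As this holds for every $j$, (a) follows.

By (A.2), $\theta^j$ is a bounded Lipschitz function of two bounded martingales, with constants that do not depend on $j$. Thus $\big\||\theta^j|_*\big\|_2\le C$ by (F3), and $|\tilde h^j|_*<\infty$ by (F2). Finally, (A.1), (F2), and Hölder's inequality give
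$$
\big\||\bar h^j-h^j|_*\big\|_2\le C\sum_{k>j}a_k\,p_{k-1}^{1/4}.
$$
Inserting this in (A.3) and applying the Cauchy-Schwarz inequality proves (c). ∎

For the second lemma, let $\mathbb H^2$ be the Hardy space of the right half-plane, that is, the Laplace transforms of $L^2(0,\infty)$. The Smirnov class is an algebra containing the outer functions and the powers $z^\gamma$. Any member with boundary values in $L^2$ belongs to $\mathbb H^2$ (Duren, 1970).

**Lemma A.2.** *Let $r\ge0$ be even and locally integrable, with $\log r$ locally square-integrable and $r(\omega)=1+O(|\omega|^{-\mu})$ for some $\mu>1/2$. There is an outer function $R$, real on the positive axis, with $|R(i\omega)|^2=r(\omega)$ and*
$$
\int|R(i\omega)-1|^2(1+|\omega|)^{2u}\,d\omega<\infty\qquad\text{for }0\le u<\min(\mu,1)-1/2 .
$$
*In particular, $R-1\in\mathbb H^2$.*

*Proof.* Both $\log r$ and $\sqrt r-1$ lie in $L^2((1+|\omega|)^{2u}d\omega)$. Take $\Phi\in\mathbb H^2$ with $\operatorname{Re}\Phi(i\omega)=\frac12\log r(\omega)$, and put $R=e^\Phi$, which is outer. Up to sign, $\operatorname{Im}\Phi(i\omega)$ is the Hilbert transform of $\frac12\log r$. That transform is bounded on $L^2(|\omega|^{2u}d\omega)$ for $0\le u<1/2$ (Hardy and Littlewood, 1936). The claim follows from $|R-1|\le|\sqrt r-1|+|\operatorname{Im}\Phi|$. ∎

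### Proof of Theorem 2.1

Suppose statement 1 holds, with density $D$. On Wiener space $(C[0,1],\mathbb P_0)$, with coordinate process $X$, let $Z_t=\int_0^tK(t,v)\,dX_v$. This fBm generates the same filtration as $X$. Under $\mathbb P=D(Z)\,\mathbb P_0$, the law of $Z$ is $Q$. By Girsanov's theorem, $X=W+\int h\,dv$, where $W$ is a $\mathbb P$-Brownian motion and $\int_0^1h_t^2\,dt<\infty$ $\mathbb P$-almost surely.

Choose adapted step processes $h^k$ that converge to $h$ in $L^2(0,1)$ in probability. Take $\varrho=1/2$, and pass to a subsequence along which $p_k\to0$. Lemma A.1 gives $X=W'+\int\tilde h^J dv$, so
$$
Z_t=\int_0^tK(t,v)\,dW_v'+I^{1-s}\tilde h^J(t)+\int_0^t\!\!\int_0^w\varphi'(w-v)\big[(w/v)^\alpha-1\big]\tilde h_v^J\,dv\,dw .
$$
The first term is an fBm in the enlarged filtration. The second has a derivative in $L^2(0,1)$ by (F1). In the third, the inner integral is at most $C\sup|\tilde h^J|\,w^\alpha$ in absolute value, which is square-integrable. This proves statement 2.

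Conversely, given $b$, put $h_t=t^{-s}I^s(v^sb_v)(t)$. Then $\int_0^tK(t,v)h_v\,dv=\int_0^tb_v\,dv$ (Nualart and Ouknine, 2002). Since $|h|\le I^s|b|$, the adapted process $h$ has paths in $L^2(0,1)$. The law of $W+\int h\,dv$ is then absolutely continuous with respect to Wiener measure (Liptser and Shiryaev, 2001, Theorem 7.4). Applying the transform (2.3) gives statement 1. ∎

### Proof of Theorem 2.2

**Step 1: The innovation representation and part 1.** Suppose $\lambda>1/2$. Apply Lemma A.2 to
$$
r(\omega)=2\pi\sigma^{-2}(1+\omega^2)^{1+\alpha}f(\omega), \tag{A.4}
$$
with $\mu=\min(\lambda,2)$. Then $G(z)=\sigma(1+z)^{-1-\alpha}R(z)$ is outer, and $|G(i\omega)|^2=2\pi f(\omega)$. Hence $Y$ is the causal moving average, with transfer function $G$, of a two-sided Brownian motion $W$ whose increments generate $\mathbb F^Y$ (Dym and McKean, 1976). Let $B$ be the transform (2.2) of $W$.

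The increments of $Y-\sigma B$ over $[0,t]$ have transfer function $z^{-1}(e^{zt}-1)\Psi(z)$, where
$$
\Psi(z)=zG(z)-\sigma z^{-\alpha}. \tag{A.5}
$$
If $\Psi\in\mathbb H^2$, then (2.4) holds with $b$ the causal moving average of $W$ with transfer function $\Psi$.

Now $\Psi$ is in the Smirnov class, and it is locally square-integrable on the imaginary axis because $\alpha<1/2$. At infinity,
$$
|\Psi(i\omega)|\le C|\omega|^{-\alpha}|R(i\omega)-1|+C|\omega|^{-1-\alpha}.
$$
This is square-integrable if Lemma A.2 applies with $u=\max(s,0)$. That is the case when $\lambda>\max(1-H,1/2)$. Part 1 and the last sentence of the theorem follow.

**Step 2: Existence in part 2.** Let $1/2<\lambda\le1-H$. Let $h$ be the causal moving average of $W$ with transfer function $R-1$, and put $g(t)=e^{-t}\varphi(t)$. The Laplace transform of $g$ is $(1+z)^{-1-\alpha}$, so
$$
Y_t=\sigma\int_{-\infty}^tg(t-v)\,dW_v+\sigma\int_{-\infty}^tg(t-v)h_v\,dv .
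$$
Step 1 with $R=1$ shows that the increment of the first term is $\sigma B_t$ plus the integral of a stationary Gaussian process. We split the second integral as
$$
\int_{-\infty}^0g(t-v)h_v\,dv+\int_0^t(g-\varphi)(t-v)h_v\,dv+I^{1-s}h(t).
$$
The derivative of the first piece has $L^2(\mathbb P)$ norm at most $C\int_t^\infty|g'|=Cg(t)$, and $g\in L^2$. The derivative of the second piece is bounded in $L^2(\mathbb P)$, because $g-\varphi$ vanishes at zero and has an integrable derivative on $(0,1)$. Therefore,
$$
Y_t=Y_0+\int_0^tb_v^0\,dv+\sigma B_t+\sigma I^{1-s}h(t),\qquad\mathbb E\int_0^1(b_t^0)^2dt<\infty, \tag{A.6}
$$
with $b^0$ adapted to $\mathbb F^Y$.

Fix $q<q^*=(\lambda-1/2)/s$. Choose $\eta$ and $u$ with $sq<\eta<u<\lambda-1/2$, and note that $u<s$. Put $\varrho=2^{-\eta}$ and
$$
h_t^k=\int_0^\infty2^ke^{-2^kv}h_{t-v}\,dv .
$$
The filter that maps $h$ to $h-h^k$ has squared modulus $\omega^2/(4^k+\omega^2)\le(2^{-k}|\omega|)^{2u}$. Lemma A.2 thus gives $\|h_t-h_t^k\|_2\le C2^{-ku}$.

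By the Burkholder-Davis-Gundy inequality and Gaussianity, $\|\sup_t|\ell_t^k|\|_m\le C_m2^{-ku}$ for every $m$. Hence
$$
p_k\le C_m2^{-km(u-\eta)}\qquad\text{for every }m. \tag{A.7}
$$

Since $\dot h^k=2^k(h-h^k)$, we also have $\|e_t^k\|_2\le C2^{-ku}$ and $\|\dot e_t^k\|_2\le C2^{k(1-u)}$. It follows that
$$
\|e_{t+v}^k-e_t^k\|_4\le C2^{-ku}\min(1,2^k|v|),
$$
and Minkowski's inequality gives $\big\||e^k|_s\big\|_4\le C2^{k(s-u)}$. For the supremum, use
$$
\sup|x|^m\le\int_0^1|x|^m+m\int_0^1|x|^{m-1}|\dot x| .
$$
This yields $\|\sup|e^k|\|_m\le C_m2^{k(1/m-u)}$. Taking $m\ge\max(4,1/s)$, we obtain $a_k\le C2^{k(s-u)}$.

By this bound, (A.7), and Lemma A.1(c),
$$
\mathbb E|\tilde h^j|_*\le C2^{j(s-u+\eta)}\le C2^{js}.
$$
As $q<1$, Lemma A.1(b) and Jensen's inequality give
$$
\mathbb E|\tilde h^J|_*^q\le C\sum_j2^{-j\eta}\big(\mathbb E|\tilde h^j|_*\big)^q\le C\sum_j2^{-j(\eta-sq)}<\infty .
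$$

Extend $W'$ by $W$ on negative times. It is a two-sided Brownian motion, since its increments on $[0,1]$ are independent of $\mathcal F_0^Y\vee\sigma(J)$. Let $B'$ be its transform (2.2). By Lemma A.1(a),
$$
B+I^{1-s}h=B'+I^{1-s}\tilde h^J .
$$
Substituting this in (A.6) and applying (F1) gives (2.4) with driver $B'$ and the asserted moment bound.

**Step 3: No observable representation in part 2.** Suppose one exists, driven by an $\mathbb F^Y$-Brownian motion $W''$. Comparing it with (A.6), we find that
$$
\int_0^t\varphi(t-v)\,d(W''-W)_v-I^{1-s}h(t)
$$
is absolutely continuous. The operator $I^s$ preserves absolute continuity of functions vanishing at zero. By the stochastic Fubini theorem, it maps the displayed process to $W''-W-\int h\,dv$. The continuous martingale $W''-W$ therefore has finite variation, and so it vanishes.

Consequently, the Gaussian process $A=Y-Y_0-\sigma B$ has finite variation almost surely. By Fernique's theorem, its variation has finite mean. It has stationary increments, so $n\,\mathbb E|A_{1/n}|$ is bounded, and hence so is $n^2\,\mathbb EA_{1/n}^2$.

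Put $f_H(\omega)=\sigma^2|\omega|^{-1-2H}/(2\pi)$. By (A.5) and Fatou's lemma,
$$
\liminf_n n^2\,\mathbb EA_{1/n}^2\ge\frac1{2\pi}\int|\Psi(i\omega)|^2d\omega\ge\int\omega^2\big(\sqrt f-\sqrt{f_H}\big)^2d\omega .
$$
The last integrand is asymptotic to a positive multiple of $|\omega|^{1-2H-2\lambda}$. The integral diverges because $\lambda\le1-H$, a contradiction.

**Step 4: A statistic for arbitrary couplings.** From now on, $\lambda\le1-H$, and $Y$ and an fBm $B$ have an arbitrary joint law. Put $A=Y-Y_0-\sigma B$, and let $V\in[0,\infty]$ be its variation on $[0,1]$. For $X\in\{Y,\sigma B\}$, define
$$
Z_i^n(X)=n^H\big(X_{i/n}-X_{(i-1)/n}\big),\qquad S_n(X)=n^{-1/2}\sum_{i=1}^nZ_i^n(X)^2,
$$
and let $D_n=S_n(Y)-S_n(\sigma B)$. Since $2H+\lambda<2$, a change of variable in (2.1) gives
$$
\mathbb ED_n=n^{2H+1/2}\int|e^{i\omega/n}-1|^2(f-f_H)\,d\omega\sim c_0\,n^{1/2-\lambda}, \tag{A.8}
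$$
where $c_0=\frac{\sigma^2c}{2\pi}\int|e^{ix}-1|^2|x|^{-1-2H-\lambda}dx\ne0$. Here, bounded frequencies contribute only $O(n^{-2})$ to the integral.

The covariance matrix of $(Z_i^n(X))_i$ has operator norm at most $C$. For $\sigma B$, this holds because fractional Gaussian noise with $H<1/2$ has a bounded spectral density. For $Y$, we have $f\le2f_H$ outside a bounded set, and that set contributes $O(n^{2H-1})$.

It follows that $\sum_l\operatorname{cov}(\xi,Z_l^n(X))^2\le C\operatorname{var}(\xi)$ for any square-integrable $\xi$. By Isserlis' formula,
$$
0\le\operatorname{cov}\big(S_n(X),S_{n'}(X)\big)\le C\sqrt{n/n'},\qquad n\le n'. \tag{A.9}
$$
Applying hypercontractivity to $Y$ and $B$ separately shows that $D_n-\mathbb ED_n$ is bounded in every $L^m$.

Let $\xi_n(t)=Z_i^n(Y)+Z_i^n(\sigma B)$ for $t\in((i-1)/n,i/n]$, and let $M_n=\sup_t|\xi_n(t)|$. The Gaussian maximal inequality gives $\|M_n\|_m\le C_m\sqrt{\log n}$ for $n\ge2$. Factoring the difference of squares, we obtain, on $\{V<\infty\}$,
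$$
D_n=n^{-s}\int_0^1\xi_n(t)\,dA_t,\qquad|D_n|\le n^{-s}M_nV. \tag{A.10}
$$

**Step 5: Part 3.** Let $\lambda\le1/2$, and put $\bar D_L=L^{-1}\sum_{j=1}^LD_{2^j}$. By (A.9), $\operatorname{var}(\bar D_L)=O(1/L)$. By (A.8), $|\bar D_L|$ therefore tends in probability to $|c_0|$ if $\lambda=1/2$, and to infinity if $\lambda<1/2$.

On the other hand, $\sum_j2^{-js}M_{2^j}$ has finite mean. Thus (A.10) implies that $\bar D_L\to0$ almost surely on $\{V<\infty\}$. This event must have probability zero.

**Step 6: The moment bound in part 2.** Here $V=\int_0^1|b_t|\,dt$. Suppose $\mathbb EV^q<\infty$ for some $q>q^*$. By (A.8), $|\mathbb ED_n|\sim|c_0|n^{-sq^*}$, so $D_n$ is bounded in every $L^m$.

If $q^*<1$, choose $p\in(q^*,\min(q,1))$. By (A.10) and Hölder's inequality,
$$
\mathbb E|D_n|\le n^{-sp}\,\mathbb E\big[V^pM_n^p|D_n|^{1-p}\big]\le Cn^{-sp}(\log n)^{p/2}.
$$
This contradicts (A.8).

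If $q^*=1$, put $\phi_L=L^{-1}\sum_{j=1}^L\xi_{2^j}$. Then (A.8) and (A.10) give
$$
\mathbb E\int_0^1b_t\,\phi_L(t)\,dt\to c_0\ne0. \tag{A.11}
$$
For $n\le n'$ and $X\in\{Y,\sigma B\}$, with spectral density $f_X$,
$$
\big|\operatorname{cov}\big(Z_i^n(X),Z_l^{n'}(X)\big)\big|\le2(nn')^H\int|e^{i\omega/n'}-1|f_X(\omega)\,d\omega\le C(n/n')^H,
$$
because $2H<1$. Hence $\phi_L$ is the sum of two centered Gaussian processes, each with variance at most $C/L$ and at most $2^L$ distinct values. The maximal inequality shows that $\sup_t|\phi_L(t)|$ is bounded in every $L^m$. For any $x>0$, Hölder's inequality now gives
$$
\mathbb E\int_0^1|b_t\phi_L(t)|\,dt\le CxL^{-1/2}+C\,\Big\|\int_0^1|b_t|\mathbf 1_{\{|b_t|>x\}}\,dt\Big\|_q .
$$
Letting $L\to\infty$ and then $x\to\infty$ contradicts (A.11). ∎

### Proof of Theorem 3.1

The ACF equals $\mathbb E\exp(-\xi|t|^{2H})$ for a gamma variable $\xi$ with shape $\zeta$. Thus $f$ is proportional to a scale mixture of symmetric stable densities, and it is bounded away from zero on compact sets. Since $f$ is integrable and $\log^+f\le2\sqrt f$, the function $\log f$ is locally square-integrable.

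By Lim and Teo (2009), for $\omega>0$,
$$
f(\omega)=-\frac{\nu^2}{\pi}\int_0^\infty e^{-\omega y}\operatorname{Im}\big(1+e^{i\pi H}y^{2H}\big)^{-\zeta}\,dy .
$$
Watson's lemma gives the asymptotic expansion
$$
f(\omega)\sim\frac{\nu^2}{\pi}\sum_{k\ge1}(-1)^{k+1}\frac{\Gamma(\zeta+k)}{\Gamma(\zeta)\,k!}\Gamma(1+2kH)\sin(k\pi H)\,\omega^{-1-2kH}. \tag{A.12}
$$
The first two terms yield (3.1), and $c\ne0$ for $H<1/2$. Parts 1 to 3 follow from Theorem 2.2 with $\lambda=2H$.

To prove (3.2), put $\mu=2H(N+1)$. By the choice of $N$, we have $1-H<\mu<2$. By (A.12), the function $r$ in (A.4) satisfies
$$
\log r(\omega)=\sum_{k=1}^Nc_k|\omega|^{-2kH}+O(|\omega|^{-\mu}),\qquad c_1=c .
$$
Since $2kH<1$ for $k\le N$, we can define the bounded analytic function
$$
\Phi_0(z)=\sum_{k=1}^N\frac{c_k}{2\cos(k\pi H)}(1+z)^{-2kH}.
$$
Then $r_1(\omega)=r(\omega)|e^{-\Phi_0(i\omega)}|^2=1+O(|\omega|^{-\min(\mu,1)})$. Lemma A.2 applies to $r_1$ with $u=s$, and gives an outer function $R_1$ with $|\omega|^s(R_1(i\omega)-1)\in L^2$. The outer transfer function of $Y$ is
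$$
G(z)=\sigma(1+z)^{-1-\alpha}e^{\Phi_0(z)}R_1(z).
$$

Expand the exponential as
$$
e^{\Phi_0(z)}=\sum_{k=0}^Nd_k(1+z)^{-2kH}+O(|1+z|^{-\mu}),\qquad d_0=1,\quad d_1=\frac{c}{2\cos(\pi H)}.
$$
Put $\sigma_k=\sigma d_k$ and
$$
\Psi(z)=zG(z)-\sum_{k=0}^N\sigma_kz^{-\alpha-2kH}.
$$
On the imaginary axis, $\Psi$ is locally square-integrable, because $\alpha+2kH=(2k+1)H-1/2<1/2$. At infinity,
$$
|\Psi(i\omega)|\le C\big(|\omega|^s|R_1(i\omega)-1|+|\omega|^{s-\mu}+|\omega|^{s-1}\big),
$$
which is square-integrable because $\mu>s+1/2$. Hence $\Psi\in\mathbb H^2$. As in Step 1, its causal moving average is the drift in (3.2). The formula for $\sigma_1$ follows from (3.1). ∎
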